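# HOW MANY REQUESTS DOES A RATE–DISTORTION DICTIONARY NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A dictionary of $k$ codecs is chosen from a rate–distortion frontier using $N$ past requests, and is then judged on future ones. The existing guarantee has a sampling term of order $\sqrt{k\log(M/k)/N}$ for $M$ candidates. We determine the minimax regret up to factors logarithmic in $k$. We assume bounded requests and candidates, squared Euclidean loss, large $k$, and spacing bounds $\delta_{\min}\le c_0/k$ and $\delta_{\max}\ge 50/k$. The frontier need not be smooth or convex. With $\gamma=\delta_{\min}+(\ln k)/k^2$, the rate is $\min\{\gamma,\gamma^{3/4}/\sqrt N\}$, whatever the number of candidates. Without a minimum spacing, larger dictionaries therefore need fewer requests for a given additive regret. In that case we also find the logarithmic factor. The rate is $\Theta((\ln k)/k^2)$ for $N\le k$. For $N\ge k^2$ it is $((\ln k)/k)^{3/2}/\sqrt N$, up to a factor $O((\ln\ln k)^{3/2})$. The bounds are statistical: we do not give a polynomial-time selector that attains them.

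## 1 INTRODUCTION

Keep $k$ codecs from a rate–distortion frontier, choose them to suit a log of $N$ requests, and some of the choices will reflect accidents of the log. A recent paper [1] makes this setting precise. A request is a point of the rate–distortion plane, and it pays its squared distance to the nearest retained codec, or *atom*. Consecutive atoms must lie between $\delta_{\min}$ and $\delta_{\max}$ apart. That paper optimizes a surrogate by dynamic programming. It bounds the population regret by a surrogate gap plus a sampling term of order $\sqrt{k\log(M/k)/N}$ [1, Corollaries 4 and 5], and reads this as a sample cost linear in $k$ and logarithmic in $M$. We ask how far any selector can reduce the sampling term.

The difficulty is that requests lie off the frontier, and a measured frontier is only known to be monotone. Moving an atom by $1/k$ along a jagged frontier can change a distant request's loss by order $1/k$. Quantizing a line involves losses of order $1/k^2$. We show that jaggedness nevertheless costs only logarithmic factors, and that these factors are unavoidable. A minimum spacing of order $1/k$, by contrast, costs a power of $k$.

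**The idea: weigh each candidate by the region it serves.** Give each point of the plane a weight inversely proportional to its distance from the frontier, cut off at distance $1/k$. The total weight is $O(\ln k)$. Two nearby atoms can each beat the other by a wide margin only if they claim a large share of this weight. This limits how many decisions in a dictionary matter. An exchange argument then limits the variance of those decisions.

**Contributions.** Under the assumptions in the abstract, we prove the following.

1. **The minimax rate up to logarithms.** Reaching regret $\epsilon<c\gamma$ takes $\gamma^{3/2}/\epsilon^2$ requests, up to powers of $\ln k$. For $\delta_{\min}=0$ this is $k^{-3}\epsilon^{-2}$, against the sufficient size $k\log(M/k)\,\epsilon^{-2}$ in [1].
2. **A frontier that forces the logarithms.** A cascade of bumps at $\Theta(\ln k)$ scales forces regret $\Omega(((\ln k)/k)^{3/2}/\sqrt N)$ for $N\ge k^2$. When $\delta_{\min}\le(\ln k)/k^2$, our upper bound matches this up to $O((\ln\ln k)^{3/2})$.
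3. **The price of forbidding near-duplicates.** Raising $\delta_{\min}$ from order $k^{-2}$ to order $k^{-1}$ changes the coefficient of $N^{-1/2}$ from $k^{-3/2}$ to $k^{-3/4}$, up to logarithms.
4. **A sharper guarantee for the existing solver.** In expectation, the dynamic program of [1] satisfies its population guarantee with a sampling term free of $M$ and only polylogarithmic in $k$.

**Related Work** For freely placed centers in $\mathbb R^d$, Bartlett, Linder and Lugosi [2] proved a minimax lower bound of order $\sqrt{k^{1-4/d}/N}$, and Antos [3] simplified the construction. Dimension-free upper bounds of order $\sqrt{k/N}$, up to logarithms, appear in [4; 5]. The recent preprint [6] studies optimal rates for $k$-means and, like Lemma 8 below, uses a common price for centers in a lower bound. Our exponent $3/2$ is that of [2] for a *line*, although our requests fill a planar region. We take the use of perturbed pairs from [2]. The cascade and the effect of spacing come from the frontier constraint.

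Clustering the points of a planar Pareto front is solvable in polynomial time [7], and constrained quantization has been studied for known distributions [8]. Neither concerns learning from samples. Our upper bound borrows four ideas: deletion of independent sets from planar triangulations [9], packing of convex cores as in cap-covering arguments [10], control of a quantizer's tails by the gain from one extra center [11], and chaining over uniform nets [4; 5].

## 2 Frontier and the Learning Problem

Take the normalized coordinates of [1] and rotate them by $45^\circ$. A *frontier* is then a finite sequence $\mathcal F$ of points $P_i=(t_i,h_i)$, $0\le i<M$, with
$$|h_j-h_i|<t_j-t_i\qquad\text{for } i<j.$$
Candidates and requests lie in $K=[-1,1]^2$. If request–candidate distances are at most $B$, as assumed in [1], rescaling gives this normalization, and our upper bounds are multiplied by $4B^2$.

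The endpoints $P_0,P_{M-1}$ are *guards* and are never deployed. The feasible class $\mathcal H_k$ consists of the sets of $k$ interior candidates whose consecutive distances, guards included, lie in $[\delta_{\min},\delta_{\max}]$. We always assume $\mathcal H_k\neq\varnothing$.

Write $f_p(Q)=\|Q-p\|^2$ and $f_D=\min_{p\in D}f_p$. For a request distribution $\mu$, write $\mu f$ for the mean of $f$. The regret of a dictionary is
$$\mathrm{Reg}(D)=\mu f_D-\min_{D'\in\mathcal H_k}\mu f_{D'}.$$
A *selector* knows $\mathcal F$ and the spacing bounds. It sees $N\ge1$ independent requests, with empirical measure $\mu_N$, and returns a possibly random $\widehat D\in\mathcal H_k$. The minimax regret at $\delta_{\min}=\delta$ is
$$\mathfrak R(k,N,\delta)=\sup_{\mathcal F,\ \delta_{\max}\in[50/k,\infty]}\ \inf_{\widehat D}\ \sup_\mu\ \mathbb E\,\mathrm{Reg}(\widehat D).$$
Feasibility already forces $\delta<3/k$.

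Throughout, $\ell=\ln k$, and $k$ exceeds an absolute constant. The letters $c,C$ denote positive absolute constants that may change between lines, and $c_0$ is a fixed, sufficiently small one.

**Theorem 1 (Minimax regret).** *Let $0\le\delta\le c_0/k$ and $\gamma=\delta+\ell/k^2$. For every $N\ge1$,*
$$c\min\Big\{\gamma,\frac{\gamma^{3/4}}{\sqrt N}\Big\}\ \le\ \mathfrak R(k,N,\delta)\ \le\ C\min\Big\{\gamma,\ (\ln\ell)^{3/2}\frac{(\ell\gamma)^{3/4}}{\sqrt N}\Big\}.$$
*If also $\delta\le\ell/k^2$, then $\mathfrak R(k,N,\delta)=\Theta(\ell/k^2)$ for $N\le k$, while for $N\ge k^2$*
$$c\,\frac{(\ell/k)^{3/2}}{\sqrt N}\ \le\ \mathfrak R(k,N,\delta)\ \le\ C(\ln\ell)^{3/2}\,\frac{(\ell/k)^{3/2}}{\sqrt N}.$$

## 3 Selection with a Reserve

The upper bound holds for all spacing parameters. Set $\rho=\delta_{\min}$ if $\delta_{\max}\ge50/k$, and $\rho=\delta_{\max}$ otherwise. Let $U$ be the set of interior candidates at distance at least $\delta_{\min}$ from both guards. Every feasible dictionary lies in $U$.

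**The selector.** Part of the budget is reserved for regions that the sample may miss. Put
$$s=\Big\lfloor\frac k8\min\{1,\sqrt{k/N}\}\Big\rfloor.$$
Before seeing the sample, choose $G\subseteq U$ with $|G|\le s$ and $f_G\le f_U+C\ell/s^2$ on $K$. Lemma 3 shows that such a set exists. If $s=0$, take $G=\varnothing$. Let $\mathcal H^G$ consist of the feasible dictionaries with an atom within distance $\rho$ of each point of $G$. Return a minimizer $\widehat D$ of $\mu_Nf_D$ over $\mathcal H^G$.

**Theorem 2 (Upper bound).** *Let $\gamma=\rho+\ell/k^2$. The class $\mathcal H^G$ is nonempty, and for every distribution on $K$,*
$$\mathbb E\,\mathrm{Reg}(\widehat D)\le C(\ln\ell)^{3/2}(\ell\gamma)^{3/4}/\sqrt N.$$
*If $N\le k$, then also $\mathrm{Reg}(\widehat D)\le C\gamma$ for every sample.*

The analysis also applies to the dictionary $D^{\rm DP}\in\mathcal H_k$ computed in [1]. By [1, Theorem 8], its empirical loss is within the empirical surrogate gap $\varepsilon_{\rm sur}\ge0$ of the minimum over $\mathcal H_k$.

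**Corollary 1 (The anchor-routed solver).** *For finite $\delta_{\max}$ and $\bar\gamma=\delta_{\max}+\ell/k^2$,*
$$\mathbb E\,\mathrm{Reg}(D^{\rm DP})\le\mathbb E\,\varepsilon_{\rm sur}+C(\ln\ell)^{3/2}(\ell\bar\gamma)^{3/4}/\sqrt N.$$

The proofs are in Appendices A and B.

## 4 Two Hard Frontiers

The first frontier has bumps at $\Theta(\ell)$ scales. Distant requests prefer the tall bumps, while nearby requests are served by the shorter bumps between them. Each scale poses its own selection problem on the same stretch of frontier.

**Theorem 3 (The cascade).** *Let $\delta_{\min}\le c_0/k$ and $\delta_{\max}=\infty$. There is a frontier with $2k+2$ points on which every selector has worst-case expected regret at least*
$$c\,\frac{\ell}{k^2}\min\{1,\sqrt{k/N}\}.$$
*For $N\ge k^2$, the worst-case expected regret is at least $c(\ell/k)^{3/2}/\sqrt N$.*

The second frontier has pairs of near-duplicates that serve opposite sides of the curve. The minimum spacing forbids keeping both.

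**Theorem 4 (The price of spacing).** *Let $k^{-2}\le\delta_{\min}=\delta\le c_0/k$ and $\delta_{\max}=\infty$. There is a frontier with at most $2k+2$ points on which every selector has worst-case expected regret at least $c\min\{\delta,\delta^{3/4}/\sqrt N\}$.*

Both constructions are in Appendix C.

*Proof of Theorem 1.* Theorem 2 gives the upper bounds. To obtain $C\gamma$ when $N>k$, discard all but one request. For the lower bounds, use Theorem 4 if $\delta>\ell/k^2$. Otherwise $\gamma\le2\ell/k^2$, and we use Theorem 3 together with $\sqrt k\ge\gamma^{-1/4}$. □

## 5 Conclusion

In the range of Theorem 1, the cost of learning a dictionary is governed by the single resolution $\gamma=\delta_{\min}+(\ln k)/k^2$. The upper bound holds for any number of candidates, and about $2k$ candidates suffice for the lower bounds.

Some gaps remain. For $\delta_{\min}\le(\ln k)/k^2$ and $N\ge k^2$, the bounds differ by $O((\ln\ln k)^{3/2})$. In general they differ by at most $(\ln k)^{3/4+o(1)}$. Our selector minimizes the true empirical loss, and we make no claim about its running time. The hard frontiers are synthetic and nonconvex, so particular trained codec families may be easier.

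**AI use statement**

This paper, including its proofs, was produced by an AI system. It reports no experiments, and the proofs have not been machine-checked.

## A Geometry of a Monotone Frontier

Monotonicity gives the *nesting* property: for $i\le i'\le j'\le j$,
$$\|P_{i'}-P_{j'}\|\le\|P_i-P_j\|\le\sqrt2\,(t_j-t_i).$$
The function $f_p-f_q$ is affine and $2\|p-q\|$-Lipschitz, and $|f_p-f_q|\le6\|p-q\|$ on $K$. For nonempty $S\subseteq U$, define the *excess* $e_S=f_S-f_U\in[0,8]$, and write $e_p=e_{\{p\}}$.

**Definition 1 (Reference measures).** Let $\bar h:[-1,1]\to[-1,1]$ be a 1-Lipschitz function whose graph contains $\mathcal F$. For $\tau>0$, let $\omega_\tau$ have density $1/(|y-\bar h(x)|+\tau)$ on $K$. The *anchor* of a point is its nearest member of $U$, with ties broken by index. For $a\in U$, let $\nu(a)$ be the $\omega_{1/k}$-measure of the points anchored at $a$.

Integrating in $y$ gives $\omega_\tau(K)\le4\ln(1+2/\tau)$, so $\nu(U)\le C\ell$. Within distance $r$ of any candidate, the density is at least $1/(\sqrt2r+\tau)$.

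### A.1 Few Atoms Matter

**Lemma 1 (Two close atoms claim a triangle).** *Let $p,q\in U$, $\|p-q\|\le d$, $0<\tau\le d$ and $\epsilon\ge8d^2$. Suppose $Q_p,Q_q\in K$ satisfy*
$$f_q(Q_p)\ge f_p(Q_p)+\epsilon,\qquad f_p(Q_q)\ge f_q(Q_q)+\epsilon,\qquad\langle Q_p-p,Q_q-q\rangle\ge0.$$
*Let $B_p=\{a\in U:f_a(Q_p)<f_p(Q_p)+\epsilon\}$, and define $B_q$ likewise. There is a triangle $T\subseteq K$ with $\omega_\tau(T)\ge\epsilon/(128d)$ on which $f_a>\min\{f_p,f_q\}$ for all $a\in U\setminus(B_p\cup B_q)$.*

*Proof.* By symmetry assume $r=\|Q_q-q\|\ge\|Q_p-p\|$. Since $\epsilon\le2rd+d^2$, we have $r\ge3d$. Let $\phi=f_q-f_p$. As $\phi(p)\le d^2$ and $\phi(Q_p)\ge\epsilon$, some $X\in[p,Q_p]$ has $\phi(X)=\epsilon/2$.

We have $\phi(Q_q)\le\phi(q)\le0$, so $\phi\le0$ on the ray from $q$ through $Q_q$. Thus $X$ is at distance at least $\epsilon/(4d)$ from this ray. By the inner-product condition, the projection of $X$ onto the ray's line falls at most $d$ behind $q$. The distance from $X$ to that line is therefore at least $\epsilon/(4d)-d\ge\epsilon/(8d)$.

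Let $T$ have vertices $q$, $Q_q$ and $(Q_q+X)/2$. Its area is at least $r\epsilon/(32d)$. It lies within distance $r+d$ of $q$, where the density is at least $1/(4r)$. This gives the bound on $\omega_\tau(T)$.

Let $a\notin B_p\cup B_q$. Then $f_a-f_p\ge0$ at $p$ and at $Q_p$, hence at $X$. So $f_a-f_q$ is at least $-\epsilon/2$ at $X$. It is at least $\epsilon$ at $Q_q$ and positive at $q$. It is thus positive at all three vertices of $T$. □

**Definition 2 (Ceilings and margins).** A *ceiling* is a function $\theta:K\to[0,8]$. It is *$W$-light* if $\nu\{a:e_a(Q)<\theta(Q)\}\le W$ for every $Q$. Put $e^\theta_S=\min\{e_S,\theta\}$. For $|S|\ge2$, the *margin* of $p\in S$ is $\sup_K(e^\theta_{S\setminus p}-e^\theta_S)$. The ceiling $\theta=8$ imposes no truncation.

**Lemma 2 (Margins).** *Suppose $n\ge16$ atoms of $S\subseteq U$ have margin greater than $\epsilon>0$. Then $\epsilon\le C(\ln n)/n^2$. If $\theta$ is $W$-light and $n\le k$, then also $\epsilon\le C(W/n+1/n^2)$.*

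*Proof.* Each of these atoms $p$ has a witness $Q_p$ with
$$e_p(Q_p)+\epsilon<\min\{e_{S\setminus p}(Q_p),\theta(Q_p)\}.$$
At least $n/4$ of the vectors $Q_p-p$ lie in one closed quadrant. Pair the corresponding atoms consecutively along the frontier. This gives at least $n/16$ disjoint pairs, whose distances sum to less than $3$. So at least $n/32$ pairs have distance at most $d=96/n$. If $\epsilon<8d^2$, both claims hold. Otherwise Lemma 1 applies to each such pair.

For the first claim take $\tau=1/n$. Since $B_p\cap S=\{p\}$, all nearest members of $S$ on a pair's triangle belong to that pair. The triangles are therefore disjoint, and $(n/32)\,\epsilon/(128d)\le C\ln n$.

For the second take $\tau=1/k$ and any one pair. Every point of its triangle is anchored in $B_p\cup B_q$. Lightness gives $\nu(B_p),\nu(B_q)\le W$, so $\epsilon/(128d)\le2W$. □

**Lemma 3 (Thinning).** *For every ceiling $\theta$, nonempty $S\subseteq U$ and integer $j\ge1$, some nonempty $S'\subseteq S$ has $|S'|\le j$ and*
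$$e^\theta_{S'}\le e^\theta_S+C\ln(2j)/j^2.$$
*If $\theta$ is $W$-light and $|S|\le k$, the error can instead be taken to be $C(W/j+1/j^2)$.*

*Proof.* For $j<32$ any single atom suffices. Otherwise, suppose the current set $S$ has $n>j$ atoms. Join two atoms when some closed disc contains them and no others. This graph is planar, being a subgraph of the Delaunay graph, and it has an edge.

By Lemma 2, at least $n/2$ atoms have margin at most $\epsilon_n$, where $\epsilon_n$ is $C(\ln n)/n^2$ or $C(W/n+1/n^2)$ respectively. Six-colouring gives an independent set $A\ne S$ of at least $n/12$ such atoms.

If $Q$ has distinct distances to all atoms, its two nearest atoms are adjacent, so one of them lies outside $A$. Hence $f_{S\setminus A}(Q)\le\max_{p\in A}f_{S\setminus p}(Q)$. By continuity this holds on all of $K$. Deleting $A$ therefore raises $e^\theta_S$ by at most $\epsilon_n$.

Repeat until at most $j$ atoms remain. The sizes decrease geometrically, so the errors sum to the stated bound. □

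### A.2 Covering Numbers

**Lemma 4 (Sublevel sets).** *Let $k^{-2}\le b\le8$.*

*(i) For every $Q\in K$, $\nu\{a:e_a(Q)\le b\}\ge c\sqrt b$.*

*(ii) For $0<\epsilon\le b$, the set $U$ splits into at most $C(\ell/\sqrt b)(b/\epsilon)^3$ classes, within each of which the functions $\min\{e_q,b\}$ differ uniformly by at most $\epsilon$.*

*Proof.* The function $e_p=\max_{a\in U}(f_p-f_a)$ is convex, is at most $f_p$, and vanishes at $p$. So $E_p=\{Q\in K:e_p(Q)\le b\}$ is convex and contains both $p$ and a disc of radius $c\sqrt b$.

Let $r$ be the largest distance from $p$ to a point of $E_p$. Then $E_p$ has area at least $cr\sqrt b$. Since $r\ge c/k$, the density of $\omega_{1/k}$ on $E_p$ is at least $c/r$. Every half-size homothetic copy of $E_p$ inside $E_p$ thus has measure at least $c\sqrt b$.

(i) Let $p$ be the anchor of $Q$. For $Z\in E_p$, let $a$ be the anchor of $(Q+Z)/2$. The affine function $f_a-f_p$ is at most $0$ at this midpoint and at least $-b$ at $Z$. It is therefore at most $b$ at $Q$. So every point of $(Q+E_p)/2$ is anchored in $\{a:e_a(Q)\le b\}$.

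(ii) Let the *core* of $E_p$ be its half-size copy about its centroid. A nonnegative affine function on a planar convex body is at most three times its value at the centroid. It is hence at most six times its value at any point of the core.

Choose a maximal family of representatives $p$ with disjoint cores. There are at most $C\ell/\sqrt b$ of them. Assign each $q$ to a representative $p$ whose core meets that of $q$, say at $Z$.

On $E_q$, the affine function $e_p-e_q+b$ is nonnegative. It is at most $2b$ at $Z$, hence at most $12b$ throughout. So $e_p\le12b$ on $E_q$, and convexity gives
$$E_q\subseteq E_p^+:=p+12(E_p-p).$$
Exchanging $p$ and $q$ shows $|f_q-f_p|\le11b$ on $E_p$, so $|f_q-f_p|\le Cb$ on $E_p^+$.

The affine functions bounded by $Cb$ on $E_p^+$ form a ball in a three-dimensional normed space. Split this ball into $C(b/\epsilon)^3$ parts of diameter at most $\epsilon$, and classify $q$ by the part containing $f_q-f_p$. This proves the claim on $E_p^+$. Outside $E_p^+$, all the truncated functions assigned to $p$ equal $b$. □

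**Corollary 2 (Entropy).** *Let $\theta\le b$, $k^{-2}\le b\le8$ and $0<\epsilon\le b$. The class $\{e_D^\theta:D\in\mathcal H_k\}$ has a uniform $\epsilon$-cover of log-size at most $C\sqrt{\ell/\epsilon}\,\ln(\ell b/\epsilon)$. If $\theta$ is $W$-light, it also has one of log-size at most $C(W/\epsilon+\epsilon^{-1/2})\ln(\ell b/\epsilon)$.*

*Proof.* Take $j=\lceil C\sqrt{\ell/\epsilon}\rceil$ or $j=\lceil C(W/\epsilon+\epsilon^{-1/2})\rceil$ respectively. Lemma 3 reduces $D$ to at most $j$ atoms with error $\epsilon/2$. No reduction is needed if $j\ge k$.

Replace each remaining atom by a fixed member of its class from Lemma 4(ii), at precision $\epsilon/2$. With $n$ classes, at most $\binom{n+j}{j}\le(e(1+n/j))^j$ sets result. Since $j\ge b^{-1/2}$, we have $n/j\le C\ell(b/\epsilon)^3$. □

## B Proof of the Upper Bound

### B.1 Exchanging One Atom

**Lemma 5 (Feasible exchange).** *There is $\lambda=C\ell/k^3$ with the following property. Let $\pi$ be a probability measure on $K$, let $D\in\mathcal H_k$, and let $Z\subseteq D$ have at most $k/8$ atoms. If $q\in U$ is at distance greater than $\rho$ from $D$, then for some $p\in D\setminus Z$ the set $D'=(D\setminus p)\cup\{q\}$ is feasible and*
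$$\pi f_{D'}\le\pi f_D-\pi(f_D-f_q)_++\lambda.$$

*Proof.* By nesting, every candidate is within $\delta_{\max}$ of $D$. So $q$ can exist only when $\delta_{\max}\ge50/k$, in which case $\rho=\delta_{\min}$. Each of the following conditions holds for at most $k/8$ atoms $p$ of $D$:

- $p\in Z$.
- The untruncated margin of $p$ exceeds $C\ell/k^2$ (Lemma 2).
- The set on which $p$ is the unique nearest atom has $\pi$-mass above $8/k$.
- The two neighbours of $p$, guards included, are more than $50/k$ apart. These distances sum to at most $4\sqrt2$.

Choose $p$ satisfying none of them. Then $\pi(f_{D\setminus p}-f_D)\le\lambda$. The loss bound follows from $f_{D'}\le\min\{f_D,f_q\}+(f_{D\setminus p}-f_D)$.

Inserting $q$ creates two gaps of length at least $\delta_{\min}$, and at most $\delta_{\max}$ by nesting. Deleting $p$ afterwards creates a gap of length between $\delta_{\min}$ and $50/k$. So $D'$ is feasible. □

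### B.2 A Weighted Deviation Bound

We slice the excess according to the $\nu$-weight of the candidates that would improve on it. Let $W_i=2^i/k$ for $0\le i\le I$, where $I=O(\ell)$ is the first index with $W_I^2\ge8\ell$. Let $\vartheta_i$ be the pointwise largest $W_i$-light ceiling, and put
$$\theta_i=\max\big\{\vartheta_i,\min\{8,W_i^2/\ell\}\big\},\qquad\theta_{-1}=0.$$
These ceilings increase to $\theta_I=8$. By Lemma 4(i), $\theta_i\le b_i:=\min\{8,C_1W_i^2\}$ for an absolute constant $C_1\ge1$. Define
$$g_{D,i}=e_D^{\theta_i}-e_D^{\theta_{i-1}},\qquad V_D=\sum_{i=0}^IW_i\,g_{D,i}.$$
Then $0\le g_{D,i}\le b_i$ and $e_D=\sum_ig_{D,i}$.

**Lemma 6 (Deviation).** *There is a random variable $Y\ge1$ with $\mathbb EY\le2$ such that, simultaneously for all $D\in\mathcal H_k$,*
$$(\mu-\mu_N)e_D\le CY\left[(\ln\ell)^{3/2}\sqrt{\frac{\ell\,\mu_NV_D}{N}}+(\ln\ell)^2\,\frac{1/k+\sqrt{\ell\|e_D\|_\infty}}{N}\right].$$

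*Proof. Step 1: covers.* For $\epsilon\le b_i$, the class $\{e_D^{\theta_i}\}$ has a uniform $\epsilon$-cover of log-size at most
$$C\min\{W_i/\epsilon,\sqrt{\ell/\epsilon}\}\,\ln(\ell b_i/\epsilon).\tag{1}$$
If $\epsilon<2W_i^2/\ell$, this follows from the first bound of Corollary 2. Otherwise $e_D^{\theta_i}$ is within $\epsilon/2$ of $e_D^{\vartheta_i}$, and we use the second bound with $\epsilon^{-1/2}\le CW_i/\epsilon$. Taking differences, (1) also holds for the class $\{g_{D,i}\}$.

*Step 2: chaining.* Fix $i$, write $g=g_{D,i}$, and let $\epsilon_m=2^{-m}b_i$. For $m\ge1$, choose $\tilde g_m$ from the $\epsilon_m$-cover to approximate $g$. Put $g^{(m)}=(\tilde g_m-\epsilon_m)_+$ and $g^{(0)}=0$. Then $(g-2\epsilon_m)_+\le g^{(m)}\le g$. The increments $u_m=g^{(m)}-g^{(m-1)}$ sum uniformly to $g$, and
$$|u_m|\le4\epsilon_m,\qquad u_m^2\le4\epsilon_m\,g.$$
Set
$$H_{i,m}=C(m+\ln\ell)\min\{W_i/\epsilon_m,\sqrt{\ell/\epsilon_m}\}.$$
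The minimum here is bounded below by a positive absolute constant. So for large $C$, at most $e^{H_{i,m}/2}$ increments occur at $(i,m)$ as $D$ varies, and $\sum_{i,m}e^{-H_{i,m}/2}\le e^{-1}$.

*Step 3: concentration.* The empirical Bernstein inequality [12, Theorem 4] implies the following. If $|u|\le b$ and $x\ge1$, then with probability at least $1-e^{-x}$,
$$(\mu-\mu_N)u\le C\big(\sqrt{x\,\mu_Nu^2/N}+bx/N\big).$$
For $N=1$ this is trivial. Given $y\ge1$, apply it to every increment with $x=yH_{i,m}$. The total failure probability is at most $\sum_{i,m}e^{-yH_{i,m}/2}\le e^{-y}$. Let $Y$ be the least $y\ge1$ for which all these inequalities hold. Then $\mathbb EY\le2$.

*Step 4: summation.* We have $\epsilon_mH_{i,m}\le CW_i(m+\ln\ell)\min\{1,\sqrt{\ell2^{-m}}\}$. This decays geometrically once $m>\log_2\ell$. Summing over $m$ gives
$$(\mu-\mu_N)g_{D,i}\le CY\Big[(\ln\ell)^{3/2}\sqrt{W_i\,\mu_Ng_{D,i}/N}+(\ln\ell)^2\,W_i/N\Big].$$
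For $i\ge1$, the slice $g_{D,i}$ vanishes identically unless $W_i\le2\sqrt{\ell\|e_D\|_\infty}$. Sum over the remaining slices, using Cauchy–Schwarz for the first term and a geometric series for the second. □

**Lemma 7 (Small gains give small weighted excess).** *Let $\pi$ be a probability measure on $K$, let $r\ge0$, and suppose $D\in\mathcal H_k$ satisfies*
$$\pi(f_D-f_q-6r)_+\le\lambda\quad\text{for all }q\in U.\tag{2}$$
*Then $\pi V_D\le C\sqrt\ell\,(r+\ell/k^2)^{3/2}$.*

*Proof.* Thin $U$ to at most $k$ points by Lemma 3, and sum (2) over them. This gives $\pi e_D\le6r+C\ell/k^2+k\lambda\le C(r+\ell/k^2)$.

Fix a request. Then $V_D=\int_0^{e_D}W(v)\,dv$, where $W(v)=W_i$ on $(\theta_{i-1},\theta_i]$. For $i\ge1$, the definition of $\theta_{i-1}$ gives both
$$W(v)\le2\nu\{a:e_a<v\}\qquad\text{and}\qquad W(v)\le2\sqrt{\ell v}.$$
Use the first bound for $v\le e_D-6r$ and the second for larger $v$. The slice $i=0$ contributes at most $W_0b_0\le C/k^3$. Hence
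$$V_D\le C/k^3+2\sum_{a\in U}\nu(a)\,(f_D-f_a-6r)_++12r\sqrt{\ell e_D}.$$
Integrate against $\pi$. By (2), the middle term contributes at most $C\ell\lambda\le C\sqrt\ell\,(\ell/k^2)^{3/2}$. Jensen's inequality and the bound on $\pi e_D$ handle the last term. □

### B.3 End-to-End Guarantee

*Proof of Theorem 2.* Start from a population optimum $D^\star$. While some $q\in G$ is farther than $\rho$ from the current dictionary, insert it by Lemma 5 with $\pi=\mu$. In each exchange, let $Z$ contain one covering atom for each point of $G$ already covered. After at most $s$ exchanges we obtain a nonrandom $D'\in\mathcal H^G$ with $\mathrm{Reg}(D')\le s\lambda$. Since $\mu_Ne_{\widehat D}\le\mu_Ne_{D'}$,
$$\mathbb E\,\mathrm{Reg}(\widehat D)\le\mathbb E(\mu-\mu_N)e_{\widehat D}+C\ell/\sqrt{k^3N}.\tag{3}$$

Next, $\widehat D$ satisfies (2) with $\pi=\mu_N$ and $r=\rho$. If $q$ is within $\rho$ of $\widehat D$, the integrand vanishes. Otherwise Lemma 5, with $Z$ covering $G$, gives a competitor in $\mathcal H^G$. Empirical optimality then forces $\mu_N(f_{\widehat D}-f_q)_+\le\lambda$. So Lemma 7 gives $\mu_NV_{\widehat D}\le C\sqrt\ell\,\gamma^{3/2}$.

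Membership in $\mathcal H^G$ gives
$$\|e_{\widehat D}\|_\infty\le6\rho+C\ell/(s+1)^2\le C\gamma+C\ell N/k^3.$$
For $N\le k$ this proves $\mathrm{Reg}(\widehat D)\le C\gamma$. It also proves the main bound when $N<\gamma^{-1/2}$, since then $N\le k$ and $\gamma\le\gamma^{3/4}/\sqrt N$.

For $N\ge\gamma^{-1/2}$, Lemma 6 and (3) bound the expected regret by
$$C(\ln\ell)^{3/2}\frac{(\ell\gamma)^{3/4}}{\sqrt N}+C(\ln\ell)^2\Big(\frac{\sqrt{\ell\gamma}}{N}+\frac{\ell}{\sqrt{k^3N}}\Big).$$
Both fractions in the last bracket are at most $\sqrt\ell\,\gamma^{3/4}/\sqrt N$, so the first term dominates. □

*Proof of Corollary 1.* Every feasible $D$ has $e_D\le6\delta_{\max}$. This proves the claim for $N<\bar\gamma^{-1/2}$, and it gives (2) with $r=\delta_{\max}$. Also
$$\mathbb E\,\mathrm{Reg}(D^{\rm DP})\le\mathbb E\,\varepsilon_{\rm sur}+\mathbb E(\mu-\mu_N)e_{D^{\rm DP}}.$$
For $N\ge\bar\gamma^{-1/2}$, apply Lemmas 6 and 7 as above. □

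## C Proofs of the Lower Bounds

### C.1 Pairs with Unequal Margins

We use Assouad's method, with masses chosen so that all paired candidates have the same value before perturbation.

**Lemma 8 (Paired requests).** *Suppose there are $n$ disjoint pairs $\{p_i^+,p_i^-\}$ of interior candidates, requests $Q_i^\pm\in K$, and positive numbers $\alpha_i^\pm\in[\alpha_i,2\alpha_i]$ such that:*

*(a) At $Q_i^\pm$, every other interior candidate costs at least $\alpha_i^\pm$ more than $p_i^\pm$, with equality for its mate $p_i^\mp$.*

*(b) Each feasible dictionary contains at most $n$ paired candidates, and each choice of one candidate per pair extends to a feasible dictionary.*

*Let $1/\kappa=\sum_i(1/\alpha_i^++1/\alpha_i^-)$. Then every selector has worst-case expected regret at least*
$$c\sum_{i=1}^n\min\{\kappa,\sqrt{\kappa\alpha_i/N}\}.$$

*Proof.* Put $m_i=\kappa/(2\alpha_i)$ and $\eta_i=\frac18\min\{m_i,\sqrt{m_i/N}\}$. For $\sigma\in\{+1,-1\}^n$, define a probability measure by
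$$\mu_\sigma(Q_i^\pm)=\kappa/\alpha_i^\pm\pm\sigma_i\eta_i.$$
Give $p_i^\pm$ the value $v(p_i^\pm)=\alpha_i^\pm\mu_\sigma(Q_i^\pm)=\kappa\pm\sigma_i\eta_i\alpha_i^\pm$.

By (a), the loss of $D$ is at least a quantity independent of $D$ minus the total value of its paired candidates. Equality holds if $D$ contains one candidate per pair. Compare $D$ with a feasible dictionary containing every $p_i^{\sigma_i}$. By (b),
$$\mathrm{Reg}(D)\ge\sum_i\big(v(p_i^{\sigma_i})-\kappa\big)-\sum_{\text{paired }p\in D}\big(v(p)-\kappa\big)\ge\sum_i\eta_i\alpha_i\,\mathbf 1\big[D\cap\{p_i^+,p_i^-\}\ne\{p_i^{\sigma_i}\}\big].$$

Two measures differing only in $\sigma_i$ have $\chi^2$-divergence at most $64\eta_i^2/(7m_i)\le1/(7N)$. Their $N$-fold products thus have Kullback–Leibler divergence at most $1/7$, and total variation below $1/2$ by Pinsker's inequality. For uniform $\sigma$, each indicator therefore has mean at least $1/4$. □

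### C.2 The Cascade

*Proof of Theorem 3.* Set
$$J=\lfloor\tfrac1{10}\log_4k\rfloor,\qquad a_j=4^j\ \ (1\le j\le J),\qquad m=\Big\lceil\frac{k}{J4^{J-1}}\Big\rceil,\qquad\Lambda=1000\,m\,4^J.$$
Then $J=\Theta(\ell)$ and $\Lambda=\Theta(k/J)$. We first work in a model where a candidate is a pair $(t,z)$, and a level-$j$ request at abscissa $x$ pays $(x-t)^2-a_jz$.

*Step 1: bumps.* A level-$j$ bump at a site $o$ has a factor $\zeta$ and a set of paired parameters $u\in[0,a_j]$. There are two types:

- A *fine* bump has $\zeta=1/J$ and pairs $\{4r,4r+1\}$ for integers $0\le r<a_j/4$.
- A *coarse* bump has $\zeta=1$ and the single pair $\{0,a_j\}$.

Each parameter $u$ gives a level-$j$ request at $x=o+u$ and a candidate
$$t=o+\zeta u,\qquad z=4a_j-\zeta(1-\zeta)u^2/a_j\in[0,4a_j].$$
Within a bump, the cost of serving request $u$ by candidate $u'$ is
$$\zeta(u-u')^2+(1-\zeta)u^2-4a_j^2.\tag{4}$$

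*Step 2: placement.* The level-$j$ sites are the $n_j=10m4^{J-j}$ multiples of $100a_j$ in $[0,\Lambda)$. Process the levels from $J$ down to $1$. Call a level-$j$ site *blocked* if it is within $3\sqrt{a_ia_j}$ of the abscissa of a candidate of some level $i>j$.

A level-$i$ bump blocks the sites in at most two intervals, of total length at most $a_i/J+12\sqrt{a_ia_j}$. There are at most $4^{j-i}n_j$ such bumps. The blocked fraction is therefore at most
$$\sum_{i=j+1}^J\Big(\frac{1/J+12\cdot2^{j-i}}{100}+2\cdot4^{j-i}\Big)\le\frac{13}{100}+\frac23<\frac45.$$
So we can place $m4^{J-j}$ fine bumps and $m4^{J-j}$ coarse bumps at distinct unblocked sites.

This produces $Jm4^{J-1}\ge k$ fine pairs and $O(k/J)\le k/2$ coarse pairs. Delete fine pairs until exactly $k$ pairs remain.

*Step 3: margins.* By (4), a level-$j$ request pays at most $-3a_j^2$ at its own candidate. A candidate of lower level has $z\le a_j$, so it costs at least $-a_j^2$. A candidate in another bump of level $i\ge j$ has $|x-t|\ge2\sqrt{a_ia_j}$, so it costs at least $0$.

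Together with (4), this shows that the mate is second best. Its margin is $1/J$ for a fine pair and $a_j^2$ for a coarse pair. Every other competitor has at least twice that margin.

*Step 4: realization.* Place each candidate and each level-$j$ request at
$$\Big(\frac t\Lambda-\frac12,\ \frac{4^Jz}{2\Lambda^2}\Big)\qquad\text{and}\qquad\Big(\frac x\Lambda-\frac12,\ 4^{j-J}\Big)$$
respectively. Put the guards at $(\pm1,0)$.

Candidate heights $h$ lie in $[0,2k^{1/5}/\Lambda^2]$, so they are $o(1/k)$. Distinct candidates have abscissae at least $1/(J\Lambda)=\Theta(1/k)$ apart. The points therefore form a frontier. For small $c_0$, every set of $k$ interior candidates is feasible, which gives (b).

The squared distance from a request to a candidate equals the model cost divided by $\Lambda^2$, plus a term depending only on the request, plus $h^2$. Since $h^2=o(1/(J\Lambda^2))$, Step 3 gives (a), with
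$$\alpha_i=\frac{3}{4J\Lambda^2}\ \text{ for fine pairs},\qquad\alpha_i=\frac{3a_j^2}{4\Lambda^2}\ \text{ for coarse pairs of level }j.$$

*Step 5: regret.* At least $k/2$ pairs are fine. They have the smallest margins, of order $J/k^2$, so $\kappa=\Theta(J/k^3)$. In Lemma 8 the fine pairs contribute at least $c(J/k^2)\min\{1,\sqrt{k/N}\}$.

If $N\ge k^2$, every coarse pair has $\alpha_i\le k^{1/5}/\Lambda^2\le\kappa N$. The coarse pairs then contribute at least
$$c\sqrt{\frac\kappa N}\,\sum_{j=1}^Jm4^{J-j}\,\frac{4^j}{\Lambda}=c\sqrt{\frac\kappa N}\cdot\frac{J}{1000},$$
which is of order $(J/k)^{3/2}/\sqrt N$. □

### C.3 Mutually Exclusive Near-Duplicates

*Proof of Theorem 4.* Let $n=\lfloor1/(4\sqrt\delta)\rfloor$, so that $1\le n<k$. For $1\le i\le n$, put
$$t_i=-1+2i\sqrt\delta,\qquad p_i^\pm=(t_i\pm\delta/4,\ \pm\delta/8),\qquad Q_i^\pm=(t_i,\pm1).$$
Add filler candidates $(j\delta,0)$ for $1\le j\le k-n$, and guards $(\pm1,0)$. For $c_0\le1/2$, these points form a frontier in $K$.

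Mates are less than $\delta$ apart, and all other distances between frontier points are at least $\delta$. So the feasible dictionaries are exactly those consisting of all fillers and one candidate per pair. This gives (b).

At $Q_i^\pm$, the mate costs exactly $\delta/2$ more than $p_i^\pm$. Any other candidate has horizontal distance at least $\sqrt\delta$ and vertical distance at least $1-\delta/8$. It therefore costs at least $\delta-\delta^2/16\ge\delta/2$ more. Thus (a) holds with $\alpha_i^\pm=\alpha_i=\delta/2$, and $\kappa=\delta/(4n)$.

Lemma 8 gives regret at least $c\,\delta\min\{1,\sqrt{n/N}\}$. Since $n=\Theta(\delta^{-1/2})$, this is the claimed bound. □
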